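# Minimax-Optimal Convex Segmentation with Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a convex program that estimates a sequence of length $n$, with $K$ segments and $M$ adversarial outliers, as accurately as any method can, up to a constant. It changes one term of the outlier-robust objective of Katz and Crammer: differences are penalized at all lags $\ell=1,2,4,\dots$, with weight $\ell^{-1/2}$. Its truncated squared error has the minimax order $K\log(en/K)+M$. This needs no condition on segment lengths, no moments of the noise and no knowledge of $M$. In contrast, every weighting of adjacent differences has error of order at least $n^{1/3}$, already for three segments. The same program localizes boundaries and adapts at each sample to the local smoothness and the local density of outliers.

## 1 Introduction

Splitting a noisy sequence into homogeneous segments is a basic task in speech processing, genomics and network monitoring, and the data often contain gross errors. Katz and Crammer (2015) modeled it as least squares with at most $K$ segments and at most $M$ outliers. They relaxed both constraints to obtain a convex program, called ORCS. They showed that giving the $i$th adjacent difference the weight $\sqrt{i(n-i)}$ makes the first split of the relaxation optimal for the unrelaxed problem, and they bounded the error of a single split. Both results concern two segments and no outliers. We ask whether a tractable convex relaxation can be statistically optimal for general $K$ and $M$.

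No choice of weights in ORCS achieves this (Theorem 5). The square root is nevertheless the right scale, provided that it is attached to the distance between two samples instead of their position. This leads to a program with $O(n\log n)$ terms, which we call Multi-Lag ORCS (ML-ORCS).

Our main result is an oracle inequality for ML-ORCS (Theorem 4). It gives the minimax rate $K\log(en/K)+M$ under heavy-tailed noise and adaptively chosen outliers. Even for Gaussian noise without outliers, we know of no earlier tractable convex program that attains this rate without a lower bound on the segment lengths. We also prove a localization bound (Theorem 6), a pointwise bound (Theorem 7) and exact recovery of the number of segments (Corollary 8).

**Notation**: The samples are $x_1,\dots,x_n\in\mathbb R$, with $n\ge3$, and $[n]=\{1,\dots,n\}$. Intervals of indices are sets of consecutive integers. For a vector $v$ we write $v(S)=\sum_{i\in S}v_i$, and $K(v)$ is its number of constant segments. For symmetric weights $w_{ij}$ we write $w(S,S')=\sum_{i\in S,j\in S'}w_{ij}$. The letters $C,c$ denote positive universal constants that may change from line to line.

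## 2 Multi-Lag Convex Segmentation

The unrelaxed problem minimizes $\sum_i(x_i-z_i-\mu_i)^2$ subject to $K(\mu)\le K$ and $\|z\|_0\le M$. We consider relaxations of the form

$$\min_{\mu,z}\Big\{\frac12\sum_{i=1}^n(x_i-z_i-\mu_i)^2+\lambda\sum_{1\le i<j\le n}w_{ij}|\mu_j-\mu_i|+\gamma\sum_{i=1}^n|z_i|\Big\},\tag{1}$$

with $w_{ij}=w_{ji}\ge0$. The value $\gamma=\infty$ forces $z=0$. Throughout, $\hat\mu$ is the first component of an arbitrary minimizer.

ORCS is the case in which only the weights $w_{i,i+1}$ are nonzero. ML-ORCS uses

$$w_{ij}=\begin{cases}|i-j|^{-1/2}&\text{if }|i-j|\in\{1,2,4,8,\dots\},\\0&\text{otherwise.}\end{cases}\tag{2}$$

We use these weights unless stated otherwise, and we define them for all $i,j\in\mathbb Z$. Summing geometric series gives, for every $i$ and every $r>0$,

$$\sum_{j\ge i+r}w_{ij}\le\frac4{\sqrt r},\qquad\sum_{j\in\mathbb Z}w_{ij}\min\Big\{1,\frac{|i-j|}r\Big\}\le\frac{16}{\sqrt r}.\tag{3}$$

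Under (2), a unit step after sample $i$ costs between $\sqrt{k/2}$ and $8\sqrt k$, where $k=\min\{i,n-i\}$. On monotone sequences the penalty is therefore comparable to that of ORCS with weights $\sqrt{i(n-i)/n}$. The two differ on short segments. ORCS charges order $\sqrt n$ for a unit bump of length $m$ near the middle of the sequence. ML-ORCS charges at most $16\sqrt m$, which is the order of the noise summed over the bump.

For samples in $\mathbb R^d$ we take the $\ell_1$ norm in both penalties. The problem then separates, and our results apply to each feature with its own segments and outliers.

### 2.1 Algorithms

Minimizing (1) over $z$ leaves the Huber loss, whose derivative is $\psi(y)=\max\{-\gamma,\min\{y,\gamma\}\}$. The level sets of the solution are exact optima of discrete problems. This is a known property of such objectives (Hochbaum 2001; Chambolle and Darbon 2009).

**Lemma 1.** *For any nonnegative weights and any $v\in\mathbb R$, the set $A=\{i:\hat\mu_i\ge v\}$ minimizes $\lambda w(S,[n]\setminus S)-\sum_{i\in S}\psi(x_i-v)$ over $S\subseteq[n]$. In particular, for every $B\subseteq A$,*

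$$\sum_{i\in B}\psi(x_i-v)\ge\lambda\big[w(B,[n]\setminus A)-w(B,A\setminus B)\big].\tag{4}$$

All proofs are in the appendix. The cited works turn this property into a top-down algorithm. It splits the samples at the midpoint of the current range of values by a minimum cut, and recurses on both parts. After $k$ rounds a minimizer is known to within $2^{-k}(\max_ix_i-\min_ix_i)$. For the weights (2), one round is a minimum cut problem with $O(n\log n)$ edges. With capacities of $O(\log n)$ bits, it takes time $n^{1+o(1)}$ (Chen et al. 2022).

### 2.2 Analysis of a single segment

Let $\theta\in\mathbb R^n$ be the true sequence and let $\xi_1,\dots,\xi_n$ be independent noise variables. We observe $x_i=\theta_i+\xi_i$ for $i\notin O$, where $|O|\le M$. The set $O$ and the values observed on it are arbitrary, and may depend on all of the noise. Our upper bounds hold in each of two settings.

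* **(H)** $\gamma=2\sigma$, $\ \mathbb P(|\xi_i|\le\sigma)\ge1/2$ and $\mathbb E\psi(\xi_i)=0$. The last condition holds for every symmetric distribution, including the Cauchy.
* **(G)** $\gamma=\infty$, $\ M=0$ and $\mathbb Ee^{s\xi_i}\le e^{s^2\sigma^2/2}$ for all real $s$.

Put $T=\gamma/2$ and measure the error by

$$L(a,b)=\sum_{i=1}^n\min\{|a_i-b_i|,T\}^2 .$$

In (G) this is the usual squared error. In (H) truncation is necessary, because one outlier next to an arbitrarily high jump moves that jump undetectably. Note that $\sqrt L$ is a metric.

For finite $t\in(0,T]$ let $\zeta^t_i=\psi(\xi_i-t)-\mathbb E\psi(\xi_i-t)$. In both settings $\mathbb E\psi(\xi_i-t)\le-t/2$. In (H) the reason is that $\psi(\xi_i-t)-\psi(\xi_i)$ is nonpositive, and equals $-t$ when $|\xi_i|\le\sigma$. Since $\psi$ is nondecreasing, 1-Lipschitz and bounded by $\gamma$, for every $u\in\mathbb R$ we get

$$\psi(x_i-u-t)\le-\frac t2+\zeta_i^t+\Delta_i,\qquad\Delta_i=\min\{(x_i-\xi_i-u)_+,2\gamma\}.\tag{5}$$

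The term $\Delta_i$ covers both outliers and departures of $\theta_i$ from $u$.

Let $Q$ range over the dyadic intervals of $\{1,2,\dots\}$ of length at least two. The Haar vector $h_Q$ equals $|Q|^{-1/2}$ on the left half of $Q$, $-|Q|^{-1/2}$ on the right half, and zero elsewhere. For $\zeta\in\mathbb R^n$, extended by zeros, define its *excess* by

$$g_i=\sum_{Q\ni i}|Q|^{-1/2}\big(|\langle\zeta,h_Q\rangle|-\lambda/50\big)_+ .$$

The next lemma is the main step. The rest of the sequence pulls on a sample at distance $k$ from the end of a segment with a force of up to order $\lambda/\sqrt k$. Adding the squares of these forces would cost $\lambda^2\log n$ per segment, one logarithm too many. The lemma shows that pairs inside a segment of length $m$ cancel this force down to order $\lambda/\sqrt m$. At the same time they absorb all the noise, apart from its excess and two partial sums.

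**Lemma 2.** *Let $\zeta\in\mathbb R^n$ have excess $g$, let $I\subseteq[n]$ be an interval of length $m$, and let $B\subseteq I$. There are a prefix $S_1$ of $I$, a suffix $S_2$ of $I$ and a set $D\subseteq I$, all possibly empty, such that $|S_1|+|S_2|\le2|B|$, $|D|\le|B|$ and*

$$\zeta(B)-\lambda\big[w(B,I\setminus B)-w(B,\mathbb Z\setminus I)\big]\le\zeta(S_1)+\zeta(S_2)+g(D)+\frac{32\lambda|B|}{\sqrt m}.$$

Together with Lemma 1, this bounds the number of overestimated samples in $I$, whatever the data outside $I$ may be.

**Lemma 3.** *Let $I\subseteq[n]$ be an interval of length $m$, let $u\in\mathbb R$, and let $256\lambda/\sqrt m\le t\le T$. Put $\alpha=t/16$ and let $g^t$ be the excess of $\zeta^t$. Let $W_1^t$ and $W_2^t$ be the maxima of $\zeta^t(S)-\alpha|S|$ over the prefixes and the suffixes $S$ of $I$, including the empty one. Then*

$$\frac t8\,\big|\{i\in I:\hat\mu_i\ge u+t\}\big|\le W_1^t+W_2^t+\sum_{i\in I}(g_i^t-\alpha)_++\sum_{i\in I}(\Delta_i-\alpha)_+ .$$

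### 2.3 Analysis for K segments and M outliers

Integrating Lemma 3 over $t$ gives our main result.

**Theorem 4.** *Assume (H) or (G). For every $\theta\in\mathbb R^n$ and every $\lambda\ge\sigma$, ML-ORCS satisfies*

$$\mathbb E\,L(\hat\mu,\theta)\le C\inf_{\nu\in\mathbb R^n}\big\{L(\nu,\theta)+\lambda^2K(\nu)\big\}+C\sigma^2\big(ne^{-c\lambda^2/\sigma^2}+M\big).$$

*In particular, there is a universal constant $C_1$ such that, for $1\le K\le n$ and $\lambda=C_1\sigma\sqrt{\log(en/K)}$,*

$$\sup_{K(\theta)\le K}\mathbb E\,L(\hat\mu,\theta)\le C\sigma^2\Big(K\log\frac{en}K+M\Big).\tag{6}$$

The parameters do not depend on $M$. The choice $\lambda=C_1\sigma\sqrt{\log(en)}$ does not depend on $K$ either, and gives (6) simultaneously for all $K\le n^{0.99}$.

The theorem also covers random contamination. Suppose that the noise has law $(1-\varepsilon)N(0,\sigma^2/4)+\varepsilon P_i$, with arbitrary distributions $P_i$ and $\varepsilon\le1/6$, and take $\gamma=2\sigma$. The equation $\mathbb E\psi(\xi_i-b_i)=0$ has a root with $|b_i|\le3\varepsilon\sigma$, and $\xi_i-b_i$ satisfies (H). Apply the theorem to $\theta+b$ with $\nu=\theta$. This gives (6) with $n\varepsilon^2$ in place of $M$.

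No method improves on (6), including an exact solution of the unrelaxed problem. Adjacent differences alone miss it by a power of $n$.

**Theorem 5.** *Let the noise be $N(0,\sigma^2)$, and let $L$ be truncated at $\sigma$.*

*(a) Let $3\le K\le n$ and $0\le M\le n$. For every estimator $\tilde\mu$ there are a sequence $\theta$ with $K(\theta)\le K$ and a choice of at most $M$ outliers such that $\mathbb E\,L(\tilde\mu,\theta)\ge c\sigma^2(K\log(en/K)+M)$.*

*(b) Let $n$ exceed a universal constant. Fix any $\lambda\ge0$, any $\gamma\in[\sigma,\infty]$ and any nonnegative weights supported on adjacent pairs. There is a sequence $\theta$ with $K(\theta)\le3$ for which, without outliers, the solution of (1) satisfies $\mathbb E\,L(\hat\mu,\theta)\ge c\sigma^2n^{1/3}$.*

### 2.4 Analysis of the boundaries

In this subsection we assume (H) or (G), fix $\delta\in(0,1)$ and put $\Lambda=2\log(n/\delta)$. We take $\lambda\ge C_0\sigma\sqrt\Lambda$, where $C_0$ is a sufficiently large universal constant.

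**Theorem 6.** *Let $\theta$ be constant on an interval $I$, and let $256\lambda/\sqrt{|I|}\le t\le T$. With probability at least $1-\delta$,*

$$\big|\{i\in I:|\hat\mu_i-\theta_i|\ge t\}\big|\le\frac{1024\,\sigma^2\log(8/\delta)}{t^2}+\frac{64\,\sigma\,|O\cap I|}t .$$

Consider a jump of size $\kappa$ and take $t=\min\{\kappa/4,T\}$. Let $m_0$ be the right-hand side with $M$ in place of $|O\cap I|$. Suppose that both adjacent segments are longer than $m_0$ and $(256\lambda/t)^2$. Then, with probability at least $1-2\delta$, the estimate changes by at least $\kappa/2$ within $m_0+1$ samples of the true boundary. The corresponding distance in Katz and Crammer, for two segments of bounded data without outliers, is of order $(n/n_1)^2\kappa^{-2}\log(2n_2/\delta)$, where $n_1,n_2$ are the segment lengths. Here $m_0$ does not involve $n$, and the other segments are arbitrary.

To bound the error at a given sample, define for integers $1\le r\le n$

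$$\pi(i,r)=\max_{k\in[r]}\frac{\big(|O\cap[i-k,i+k]|-\Lambda\big)_+}k,\qquad\phi(i,r)=C_0\Big(\frac\lambda{\sqrt r}+\sigma\pi(i,r)\Big).$$

Thus $\pi(i,r)$ measures the density of outliers around $i$ after $\Lambda$ of them are discounted.

**Theorem 7.** *Let $\theta\in\mathbb R^n$ be arbitrary. With probability at least $1-\delta$, for all $i,r\in[n]$ with $\phi(i,r)\le T$,*

$$|\hat\mu_i-\theta_i|\le\max_{j\in[n]:\,|j-i|\le r}|\theta_j-\theta_i|+\phi(i,r).$$

One value of $\lambda$ therefore achieves the best bandwidth at every sample. For example, let $\theta_j=f(j/n)$ and $\pi(i,n)=0$, and let $f$ be Hölder of order $\beta\le1$ at $i/n$. The error is then $O((\log n/n)^{\beta/(2\beta+1)})$ for $\lambda\asymp\sigma\sqrt{\log n}$. This is the optimal adaptive rate (Lepski 1990).

The estimate $\hat\mu$ may contain small jumps besides the true ones. Theorem 7 gives a rule for discarding them. Suppose that $\pi(i,n)\le\varepsilon$ for all $i$. By a Chernoff bound, this holds with probability at least $1-\delta$ if each sample is an outlier independently with probability at most $\varepsilon/6$. Put $\phi(r)=C_0(\lambda/\sqrt r+\sigma\varepsilon)$ and proceed as follows.

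1. Flag each window $[i-r,i+3r+1]\subseteq[n]$, $r\ge1$, for which $\phi(r)\le T$ and $|\hat\mu_{i+2r+1}-\hat\mu_i|>2\phi(r)$.
2. Scan the flagged windows from shortest to longest. Keep a window if it is disjoint from those already kept.

**Corollary 8.** *Let $\theta$ have $K$ segments and jump sizes $\kappa_1,\dots,\kappa_{K-1}$, and suppose that $\pi(i,n)\le\varepsilon$ for all $i$. Suppose that for each $k$ there is an integer $r_k\ge1$ such that $\phi(r_k)\le\min\{\kappa_k/5,T\}$ and both segments adjacent to the $k$th boundary have length at least $8r_k$. On the event of Theorem 7, exactly $K-1$ windows are kept. The $k$th contains the $k$th boundary and has length at most $4r_k+2$.*

With $\bar\kappa_k=\min\{\kappa_k,T\}$, the hypothesis holds when $\bar\kappa_k\ge C\sigma\varepsilon$ and the adjacent segments have length at least $C(1+\lambda^2/\bar\kappa_k^2)$.

## 3 Related Work and Conclusion

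For Gaussian noise without outliers, the minimax squared error for $K\ge3$ segments is of order $K\log(en/K)$. It is attained by nonconvex model selection (Birgé and Massart 2001; Gao, Han, and Zhang 2020). The fused lasso attains it under a minimum length condition (Guntuboyina et al. 2020). Without that condition its squared error can be of order $\sqrt n$, up to logarithms (Fan and Guan 2018). Theorem 5(b) is a counterpart for truncated loss and arbitrary weights, including those of Bleakley and Vert (2011) and Katz and Crammer. Soft thresholding of Haar coefficients is convex and needs no length condition, but its bound has an extra logarithm (Donoho and Johnstone 1994). Chatterjee (2024) gives pointwise bounds for the fused lasso, in which the best $\lambda$ depends on the location.

For heavy tails, Madrid Padilla and Chatterjee (2020) analyze the quantile fused lasso under a minimum length condition. Their quantile dyadic CART (2021) avoids the condition, but is nonconvex and has extra logarithmic factors. Robust methods that are not convex programs include bounded losses (Fearnhead and Rigaill 2019), scans with robust means (Li and Yu 2021) and the general theory of $\rho$-estimation (Baraud, Birgé, and Sart 2017).

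The penalty (2) is a sparse discrete form of the fractional total variation of order $1/2$. Fractional total variation has been studied as a deterministic denoising model (Bessas 2021; Antil et al. 2022). Our proofs borrow three ideas. The cancellation in Lemma 2 uses a nonlocal calibration, as in Cabré (2020). The proof of Theorem 7 follows the density estimates for nonlocal minimal surfaces (Caffarelli, Roquejoffre, and Savin 2010). The reduction to maxima of partial sums comes from isotonic regression (Zhang 2002).

We have shown that a convex program of nearly linear size is minimax optimal for segmentation with outliers, and that weighting adjacent differences cannot achieve this. We have not optimized the constants or run experiments. Two questions remain. One is to obtain (6) for all $K$ up to $n$ with a single choice of parameters. The other concerns $d$ features that share their boundaries. Treating them separately pays the logarithm $d$ times, while one would hope to pay it once.

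## A Proofs

By scaling we take $\sigma=1$. The program and the assumptions are unchanged when $x,\theta,\xi$ are negated. Hence every bound on upward errors has a mirror image for downward errors.

### A.1 Proof of Lemma 1

The optimality conditions are

$$\psi(x_i-\hat\mu_i)=\lambda\sum_{j\in[n]}w_{ij}s_{ij},\tag{7}$$

where $s_{ij}=-s_{ji}\in[-1,1]$, and $s_{ij}=1$ if $\hat\mu_i>\hat\mu_j$. Summing over $i\in S$ cancels the pairs inside $S$. Thus $\sum_{i\in S}\psi(x_i-\hat\mu_i)\le\lambda w(S,[n]\setminus S)$, with equality for $S=A$.

The objective at $S$ is therefore at least $\sum_{i\in S}[\psi(x_i-\hat\mu_i)-\psi(x_i-v)]$, again with equality for $S=A$. The summands are nonpositive on $A$ and nonnegative off $A$, so $A$ is a minimizer. Comparing $A$ with $A\setminus B$ gives (4). ∎

### A.2 Proof of Lemma 2

**Step 1: noise and perimeter.** Let $S\subset\mathbb Z$ be finite. For each lag $\ell$, the number of $i\in S$ with $i+\ell\notin S$ equals the number with $i-\ell\notin S$. We may therefore define

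$$\operatorname{per}(S)=\sum_{i\in S,\,j\notin S,\,j>i}w_{ij}=\sum_{i\in S,\,j\notin S,\,j<i}w_{ij}=\tfrac12w(S,\mathbb Z\setminus S).$$

Now let $S\subseteq[n]$. If $|Q|=2\ell$, then $|\langle h_Q,1_S\rangle|$ is at most $(2\ell)^{-1/2}$ times the number of pairs $\{j,j+\ell\}\subseteq Q$ with exactly one element in $S$. Summing over $Q$ gives $\sum_Q|\langle h_Q,1_S\rangle|\le\sqrt2\operatorname{per}(S)$.

The $h_Q$ form an orthonormal basis of the square-summable sequences, since a sequence orthogonal to all of them is constant. Also $|\langle h_Q,1_S\rangle|\le|Q|^{-1/2}|Q\cap S|$. Expanding $\|1_S\|^2$ and $\langle\zeta,1_S\rangle$ in this basis yields

$$\sqrt{|S|}\le\sqrt2\operatorname{per}(S),\qquad|\zeta(S)|\le\frac\lambda{25}\operatorname{per}(S)+g(S).\tag{8}$$

The next two steps involve only the weights, which are invariant under translation and reflection. In them we write $I=\{1,\dots,m\}$.

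**Step 2: cancelling the outside force.** Let $\chi(y)=(m+1-2y)/m$. For $i\in I$ define

$$f_{ij}=\operatorname{sign}(i-j)\,\chi\Big(\frac{i+j}2\Big)\ \text{ if }j\in I,\qquad f_{ij}=1\ \text{ if }j\notin I.$$

Then $|f_{ij}|\le1$, and $f$ is antisymmetric on $I\times I$. The quantity $|f_{ij}-\operatorname{sign}(i-j)\chi(i)|$ equals $|i-j|/m$ for $j\in I$, equals $(2i-1)/m$ for $j\le0$, and equals $(2(m-i)+1)/m$ for $j>m$. In each case it is at most $2\min\{1,|i-j|/m\}$. Since $\sum_{j\in\mathbb Z}w_{ij}\operatorname{sign}(i-j)=0$, (3) gives $\sum_{j\in\mathbb Z}w_{ij}f_{ij}\le32/\sqrt m$. Sum this over $i\in B$. The pairs inside $B$ cancel, and we obtain

$$w(B,I\setminus B)-w(B,\mathbb Z\setminus I)\ge\sum_{i\in B,\,j\in I\setminus B}w_{ij}(1+f_{ij})-\frac{32|B|}{\sqrt m}.$$

Put $m'=\lceil m/2\rceil$, $B_1=B\cap[1,m']$ and $B_2=B\setminus B_1$. Call $(j,i)$ an *inversion* if $1\le j<i\le m'$, $j\notin B$ and $i\in B$. Let $U_1$ be the sum of $w_{ij}$ over inversions. Let $U_2$ be the mirrored sum, over $m'<i<j\le m$ with $i\in B$ and $j\notin B$. On all these pairs $f_{ij}\ge0$, and on the others $1+f_{ij}\ge0$. Hence

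$$w(B,I\setminus B)-w(B,\mathbb Z\setminus I)\ge U_1+U_2-\frac{32|B|}{\sqrt m}.\tag{9}$$

**Step 3: a set with few inversions is close to a prefix.** Let $U'$ be the sum of $(i-j)^{-3/2}$ over inversions. We first show that $U'\le3U_1$. Given an inversion, walk from $j$ to $i$ by the powers of two in the binary expansion of $k=i-j$, in increasing order. At least one step of this walk is itself an inversion. A given step of length $\ell$ is used by at most one walk for each $k\ge\ell$, and by none with $k<\ell$. The claim follows from $\sum_{k\ge\ell}k^{-3/2}\le3\ell^{-1/2}$.

Choose $s\in\{0,\dots,m'\}$ to maximize $2|B_1\cap[1,s]|-s$. Put $S_1=[1,s]$, $D_+=B_1\setminus S_1$ and $D_-=S_1\setminus B_1$. Comparing $s$ with $0$ shows that $B_1$ contains at least half of $S_1$. Thus

$$|S_1|\le2|B_1|,\qquad|D_+|+|D_-|\le|B_1|.$$

For $i\in D_+$, comparing $s$ with $i$ shows that at least half of $[s+1,i]$ lies outside $B$. For $j\in D_-$, comparing $s$ with $j-1$ shows that at least half of $[j,s]$ lies in $B$. Therefore

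$$\frac1{\sqrt{i-s}}\le2\sum_{s<j'<i,\ j'\notin B}(i-j')^{-3/2},\qquad\frac1{\sqrt{s+1-j}}\le2\sum_{j<i'\le s,\ i'\in B}(i'-j)^{-3/2}.$$

Compute $\operatorname{per}(D_+)$ from the pairs that leave $D_+$ to the left. Such a pair either is an inversion inside $[s+1,m']$ or ends at an index at most $s$. Compute $\operatorname{per}(D_-)$ from the pairs that leave $D_-$ to the right. Such a pair either is an inversion inside $[1,s]$ or ends beyond $s$. By (3) and the last display,

$$\operatorname{per}(D_+)+\operatorname{per}(D_-)\le U_1+\sum_{i\in D_+}\frac4{\sqrt{i-s}}+\sum_{j\in D_-}\frac4{\sqrt{s+1-j}}\le U_1+8U'\le25U_1 .$$

**Step 4: conclusion.** By (8),

$$\zeta(B_1)=\zeta(S_1)+\zeta(D_+)-\zeta(D_-)\le\zeta(S_1)+\lambda U_1+g(D_+\cup D_-).$$

The mirrored argument bounds $\zeta(B_2)$ in the same way, using a suffix $S_2$ and two sets in the right half of $I$. Let $D$ be the union of the four disjoint sets. Adding the two bounds and using (9) proves the lemma. ∎

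### A.3 Proof of Lemma 3

Let $A=\{i:\hat\mu_i\ge u+t\}$ and $B=A\cap I$. Then $I\setminus B\subseteq[n]\setminus A$ and $A\setminus B\subseteq\mathbb Z\setminus I$. By (4) and (5),

$$\frac t2|B|\le\zeta^t(B)+\Delta(B)-\lambda\big[w(B,I\setminus B)-w(B,\mathbb Z\setminus I)\big].$$

Apply Lemma 2 and bound the resulting terms as follows:

$$\zeta^t(S_1)+\zeta^t(S_2)\le W_1^t+W_2^t+2\alpha|B|,\qquad\frac{32\lambda|B|}{\sqrt m}\le2\alpha|B|,$$

$$g^t(D)\le\alpha|B|+\sum_{i\in I}(g_i^t-\alpha)_+,\qquad\Delta(B)\le\alpha|B|+\sum_{i\in I}(\Delta_i-\alpha)_+ .$$

The lemma follows because $t/2-6\alpha=t/8$. ∎

### A.4 Proof of Theorem 4

For each $t$, the $\zeta_i^t$ are independent and satisfy $\mathbb Ee^{s\zeta_i^t}\le e^{2s^2}$. In (H) this is Hoeffding's lemma. Hence, for every unit vector $h$ and $y>0$,

$$\mathbb P(|\langle\zeta^t,h\rangle|>y)\le2e^{-y^2/8}.\tag{10}$$

Fix $\nu$ and one of its segments $I$, with length $m$ and value $u$. Put $t_0=256\lambda/\sqrt m$, and let $Y_t$ be the right-hand side in Lemma 3. Then

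$$\sum_{i\in I}\min\{(\hat\mu_i-u)_+,T\}^2=\int_0^T2t\,\big|\{i\in I:\hat\mu_i\ge u+t\}\big|\,dt\le mt_0^2+16\int_{t_0<t<T}Y_t\,dt .$$

We have $mt_0^2=C\lambda^2$. It remains to bound the three kinds of terms in $Y_t$.

*Partial sums.* Let $X_k$ be the sum of $\zeta_i^t-\alpha$ over the first $k$ samples of $I$. Then $e^{\alpha X_k/2}$ is a nonnegative supermartingale starting at one, so

$$\mathbb P(W_1^t>y)\le e^{-\alpha y/2}\tag{11}$$

and $\mathbb EW_1^t\le2/\alpha$. In addition,

$$\mathbb EW_1^t\le\sum_{k=1}^m\mathbb E(X_k)_+\le\frac4\alpha\sum_{k=1}^m\mathbb Ee^{\alpha X_k/4}\le\frac4\alpha\sum_{k\ge1}e^{-\alpha^2k/8}\le\frac{32}{\alpha^3}.$$

The same bounds hold for $W_2^t$. Since $t_0\ge m^{-1/2}$, these terms contribute at most $C\log(em)$ in expectation.

*Excess.* Put $\tau=\lambda/50$. By (10), $\mathbb E(|\langle\zeta^t,h_Q\rangle|-\tau)_+^3\le Ce^{-\tau^2/8}$. Minkowski's inequality then gives $(\mathbb E(g_i^t)^3)^{1/3}\le\eta$, where $\eta=Ce^{-\tau^2/24}$ does not depend on $t$. Thus $\mathbb E(g_i^t-\alpha)_+\le\min\{\eta,\eta^3/\alpha^2\}$. The integral of this bound over $t>0$ is $32\eta^2$. These terms contribute at most $Cme^{-c\lambda^2}$.

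*Outliers and approximation.* We have $\int_0^\infty(\Delta_i-t/16)_+dt=8\Delta_i^2$. For $i\notin O$, $\Delta_i\le4\min\{|\theta_i-\nu_i|,T\}$. For $i\in O$, $\Delta_i\le4$. These bounds hold for every outcome, so the dependence of $O$ on the noise is harmless.

The inequality $1+\log y\le y$, with $y=me^{-c\lambda^2}$, gives $\log(em)\le c\lambda^2+me^{-c\lambda^2}$. Adding the downward errors and summing over the segments of $\nu$, we get

$$\mathbb E\,L(\hat\mu,\nu)\le C\big(\lambda^2K(\nu)+ne^{-c\lambda^2}+L(\nu,\theta)+M\big).$$

The first claim follows from $L(\hat\mu,\theta)\le2L(\hat\mu,\nu)+2L(\nu,\theta)$. For (6), take $\nu=\theta$ and $C_1=\max\{1,c^{-1/2}\}$. ∎

### A.5 Proof of Theorem 5

**(a)** Let $\theta=0$ and $\theta'=1_{[1,M]}$. If the adversary adds one to the first $M$ samples under $\theta$, the data have the same law as clean data under $\theta'$. Since $L(\theta,\theta')=M$, one of the two risks is at least $M/4$.

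It remains to prove the bound $cK\log(en/K)$ without outliers. Take $k=\lfloor(K-1)/2\rfloor\ge K/4$ disjoint blocks of length $b=\lfloor n/k\rfloor\ge\max\{2,n/K\}$. Put $\ell=\lfloor\log_2b\rfloor$. Each block contains $N=\lfloor b/\ell\rfloor\ge\max\{2,2^{\ell/3}\}$ disjoint intervals of length $\ell$. Independently in each block, choose one of them uniformly and set $\theta=1/3$ on it. Set $\theta=0$ elsewhere, so that $K(\theta)\le K$.

Fix a block and condition on the data outside it. Let $\mathbb P_j$ be the law of the block under the $j$th choice, and $\mathbb P_0$ its law under zero signal. Let $\hat\jmath$ be the choice closest to $\tilde\mu$ on the block in the metric $\sqrt L$. The likelihood ratio $d\mathbb P_j/d\mathbb P_0$ has second moment $e^{\ell/9}\le\sqrt N$ under $\mathbb P_0$. Applying the Cauchy–Schwarz inequality twice gives

$$\frac1N\sum_j\mathbb P_j(\hat\jmath=j)\le\frac{N^{1/4}}N\sum_j\mathbb P_0(\hat\jmath=j)^{1/2}\le N^{-1/4}\le2^{-1/4}.$$

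Distinct choices are at squared distance $2\ell/9$, so a wrong $\hat\jmath$ implies a loss of at least $\ell/18$ on the block. The average risk is therefore at least $ck\ell\ge cK\log(en/K)$.

**(b)** Put $m=\lfloor n^{1/3}\rfloor$. Call the edge $(i,i+1)$ *heavy* if $\lambda w_{i,i+1}\ge6m$, and *light* otherwise.

Suppose first that some interval $J$ of length $3m$ has only heavy internal edges. Let $\theta$ be the indicator of its middle third. If each third contains a sample with error below $1/2$, then some maximal run $B$ of $\{i:\hat\mu_i\ge1/2\}$ is bounded by two internal edges of $J$. By (4), this forces $\sum_{i\in J}|x_i-1/2|\ge12m$. The sum has mean at most $4m$, so the event has probability at most $1/3$. Otherwise the error is at least $1/2$ on a whole third. The risk is at least $m/6$.

Suppose instead that every interval of length $3m$ has a light internal edge. Let $\theta=0$ and $b=(48m)^2$. Cutting at light edges from left to right produces at least $\lfloor n/(2b)\rfloor$ disjoint blocks with lengths between $b$ and $2b$. Sum (7) over such a block $J$. Since $\psi$ is 1-Lipschitz,

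$$\sum_{i\in J}|\hat\mu_i|\ge|X|-12m,\qquad X=\sum_{i\in J}\psi(\xi_i).$$

As $\gamma\ge1$, we have $\mathbb EX^2\ge|J|/2$ and $\mathbb EX^4\le3|J|^2$. By the Paley–Zygmund inequality, $|X|\ge\sqrt{|J|}/2$ with probability at least $1/48$. In that case $\sum_{i\in J}|\hat\mu_i|\ge\sqrt{|J|}/4$, so $\sum_{i\in J}\hat\mu_i^2\ge1/16$. The truncated loss on $J$ is then also at least $1/16$. The risk is at least $\lfloor n/(2b)\rfloor/768\ge cn^{1/3}$. ∎

### A.6 Proof of Theorem 6

Let $\mathcal E_t$ be the event that $|\zeta^t(J)|\le\lambda\sqrt{|J|}/100$ for all intervals $J\subseteq[n]$. On $\mathcal E_t$ all Haar coefficients of $\zeta^t$ are at most $\lambda/50$ in absolute value, so $g^t=0$. By (10), if $C_0$ is large enough,

$$\mathbb P(\mathcal E_t^c)\le2n^2e^{-c\lambda^2}\le\frac\delta{4n}.\tag{12}$$

Apply Lemma 3 with $u$ equal to the value of $\theta$ on $I$, so that $\Delta(I)\le4|O\cap I|$. By (11), each of $W_1^t$ and $W_2^t$ exceeds $(32/t)\log(8/\delta)$ with probability at most $\delta/8$. With probability at least $1-\delta/2$, the number of upward errors is therefore at most half the stated bound. The same holds for downward errors. ∎

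### A.7 Proof of Theorem 7

In (H), we work on the intersection of the events $\mathcal E_t$ over the powers of two $t\in[n^{-1/2},1]$. In (G), $\zeta^t=\xi$ for all $t$, so one event suffices. By (12), the failure probability is at most $\delta/4$. It is enough to prove the upward bound on this event.

Fix $i,r$ with $\phi=\phi(i,r)\le T$, and choose a power of two $t\in(\phi/2,\phi]$. Then $t\ge n^{-1/2}$. Let $u=\max_{|j-i|\le r}\theta_j$ and $A=\{j:\hat\mu_j\ge u+t\}$. We show that $i\notin A$. For real $s>0$ put

$$B_s=A\cap[i-s,i+s],\qquad V(s)=|B_s|,\qquad N(s)=|O\cap[i-s,i+s]|.$$

**A recursion between scales.** Let $1/16\le\rho\le r/8$. If $s$ is uniform on the real interval $[\rho,2\rho]$, then $\mathbb P(|j-i|\le s<|k-i|)\le\min\{1,|j-k|/\rho\}$. By (3), there is thus an $s\in[\rho,2\rho]$ with

$$w(B_s,A\setminus B_s)\le16V(2\rho)/\sqrt\rho .$$

Since $s\le n/4$, one of the points $0$ and $n+1$ is at distance at least $n/4$ from $B_s$. Compute the perimeter from the pairs that leave $B_s$ in that direction. By (3),

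$$w(B_s,[n]\setminus B_s)\ge\operatorname{per}(B_s)-8V(s)/\sqrt n .$$

We have $\Delta(B_s)\le4N(s)$ and $g^t=0$. Hence (4), (5) and (8) give

$$\lambda\big[w(B_s,[n]\setminus B_s)-2w(B_s,A\setminus B_s)\big]\le-\frac t2V(s)+\frac\lambda{25}\operatorname{per}(B_s)+4N(s).$$

Combine the last three displays with $\frac{24}{25}\operatorname{per}(B_s)\ge\frac12\sqrt{V(s)}$, which follows from (8). Since $V$ and $N$ are nondecreasing,

$$tV(\rho)+\lambda\sqrt{V(\rho)}\le\frac{80\lambda V(2\rho)}{\sqrt\rho}+8N(2\rho).\tag{13}$$

**The outlier term.** Put $a=320^{-2}$ and $k=\lceil2\rho\rceil\le\min\{16\rho,r\}$. Then

$$N(2\rho)\le\min\{3k,\ \pi(i,r)k+\Lambda\}\le\pi(i,r)k+\sqrt{3k\Lambda}.$$

Recall that $t\ge C_0\pi(i,r)/2$ and $\lambda\ge C_0\sqrt\Lambda$. For large $C_0$ we get $8N(2\rho)\le\frac12(ta\rho+\lambda\sqrt{a\rho})$. By (13),

$$V(\rho)>a\rho\quad\Longrightarrow\quad ta\rho+\lambda\sqrt{a\rho}<\frac{160\lambda V(2\rho)}{\sqrt\rho}.\tag{14}$$

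**Induction.** At $\rho=r/8$ we have $V(2\rho)\le4\rho+1\le12\rho$. The conclusion of (14) would give $t<1920\lambda/(a\sqrt\rho)$. For large $C_0$ this contradicts $t\ge C_0\lambda/(2\sqrt r)$. Hence $V(\rho)\le a\rho$ at $\rho=r/8$.

If $V(2\rho)\le2a\rho$, the conclusion of (14) would give $\sqrt a<320a$, which is false. Hence $V(\rho)\le a\rho$ again. We halve $\rho$ until $1/16<\rho\le1/8$. There $V(\rho)<1$, so $i\notin A$. ∎

### A.8 Proof of Corollary 8

We say that a window contains the boundary after sample $b$ if it contains $b$ and $b+1$. If $\theta$ is constant on a window, Theorem 7 at $i$ and at $i+2r+1$ shows that the window is not flagged. So every flagged window contains a true boundary.

Let the $k$th boundary follow sample $b$, and let $J_k=[b-2r_k,b+2r_k+1]$. By Theorem 7,

$$|\hat\mu_{b+r_k+1}-\hat\mu_{b-r_k}|\ge\kappa_k-2\phi(r_k)>2\phi(r_k),$$

so $J_k$ is flagged. Therefore some kept window of length at most $4r_k+2$ meets $J_k$. That window lies in $[b-6r_k-1,b+6r_k+2]$, which is covered by the two adjacent segments. It thus contains the $k$th boundary and no other.

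This gives $K-1$ distinct kept windows. Any further kept window would contain one of the boundaries, contradicting disjointness. ∎
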